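# A short proof of well-posedness and equivalence for optimization-based additive decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bochev and Ridzal that the additive decomposition of a weakly coercive variational problem on Hilbert spaces leads to an equivalent optimization problem whose optimality system is well-posed without a control penalty. The proof takes the mismatch of the states and the values of the constraints as new unknowns. This change of variables has an explicit inverse, and in the new unknowns both the minimization problem and its optimality system can be solved by inspection. No saddle-point theory is used. The full bilinear form must be weakly coercive, but its summands need only be continuous. Consequently, the same proof covers every conforming discretization that is stable for the full form.

*Keywords:* Optimization, additive decomposition, virtual controls, weakly coercive problems, optimality systems.

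## 1. Introduction

We present an elementary proof of the main result of Bochev and Ridzal [1]. Their method splits a weakly coercive form as $B=B_1+B_2$, gives each summand its own state, couples the two state equations by a virtual control, and minimizes the mismatch of the states. Assuming that $B_1$ and $B_2$ are also weakly coercive, they show that the optimality system is well-posed without a control penalty, and that both optimal states equal the solution of the original equation [1, Section 3, Theorem 1]. According to [1], earlier analyses either required a penalty [2] or were confined to the algebraic problem [3].

The argument in [1], the only one we know in Hilbert spaces, has four stages. It proves coercivity of the objective on the kernel of the constraints, proves an inf-sup condition by solving both subproblems, invokes Brezzi's theorem [4], and identifies the unique minimizer with a feasible point of zero cost. A separate block elimination then shows, for the discrete system, that the multipliers vanish.

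Our proof replaces all of these steps by one observation: *the mismatch and the two constraint values are coordinates on the space of states and controls*. The inverse of this coordinate map is the one-line formula (8). The only tools are the Riesz representation theorem and the invertibility of the original problem. Neither subproblem is ever solved, so weak coercivity of $B_1$ and $B_2$ drops out of the hypotheses. This also repairs a step in the discrete analysis of [1]; see Remark 4.

Several ingredients have antecedents, the closest being in [1] itself. The homogeneous constraints are added in the proof of [1, Lemma 1], and the point of zero cost is given in [1, Proposition 1]. A matrix form of our coordinate map appears in [1, (28)], where it is inverted by means of the inverses of both summands. The authors also remark, without proof, that well-posedness may survive when a summand is singular.

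Virtual controls for operator decomposition go back to Lions and Pironneau [5], and zero-cost arguments are familiar from domain decomposition [6]. Duplicating an unknown and adding auxiliary variables that sum to zero is a classical device for monotone operators [7]. Parametrizing the feasible set is the idea of the null-space method [8]. In finite dimensions, the optimality system has a maximally rank-deficient leading block, a structure whose consequences for the inverse were studied by Estrin and Greif [9]; see also [10]. Our contribution is to invert the coordinate map through the sum $B$ alone and to derive the entire Hilbert space result from that inverse.

Section 2 fixes the assumptions, and Section 3 contains the complete proof. Sections 4 and 5 deduce the discrete results of [1]. Section 6 treats the Oseen splitting.

## 2. Variational setting

Let $U$ and $V$ be real Hilbert spaces, and let $B=B_1+B_2$, where the bilinear forms $B_i$ on $U\times V$ satisfy

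$$
|B_i(w,v)|\le c_i\|w\|_U\|v\|_V\qquad\forall w\in U,\ v\in V,\quad i=1,2. \tag{1}
$$

We assume that $B$ is weakly coercive: for some $\gamma>0$,

$$
\sup_{0\ne v\in V}\frac{B(w,v)}{\|v\|_V}\ge\gamma\|w\|_U\quad\forall w\in U,
\qquad B(\cdot,v)\not\equiv0\quad\forall v\in V\setminus\{0\}. \tag{2}
$$

Given $f\in V^*$, the monolithic problem is to find $u\in U$ with

$$
B(u,v)=\langle f,v\rangle\qquad\forall v\in V. \tag{3}
$$

In [1] the duality pairing is written as the inner product of a pivot space $H$, which we do not need.

Define $T_i:U\to V$ and $g\in V$ by $(T_iw,v)_V=B_i(w,v)$ and $(g,v)_V=\langle f,v\rangle$. Put $T=T_1+T_2$, so that (3) reads $Tu=g$. By (1), $\|T_i\|\le c_i$. The first condition in (2) says that $\|Tw\|_V\ge\gamma\|w\|_U$, so $T$ is injective with closed range. The second says that no nonzero vector is orthogonal to this range. Thus $T$ is invertible and $\|T^{-1}\|\le1/\gamma$, which is the usual Nečas theorem.

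All products of spaces below carry the Hilbert product norm.

## 3. Analysis of the optimization-based splitting

The reformulation of (3) proposed in [1] is

$$
\left\{
\begin{aligned}
&\min_{u_1,u_2\in U;\ \theta\in V}\ \tfrac12\|u_1-u_2\|_*^2\quad\text{subject to}\\
&B_1(u_1,v_1)-(\theta,v_1)_V=\langle f,v_1\rangle&&\forall v_1\in V,\\
&B_2(u_2,v_2)+(\theta,v_2)_V=0&&\forall v_2\in V.
\end{aligned}
\right. \tag{4}
$$

We allow $\|\cdot\|_*$ to be any norm on $U$. This covers both the $H$-norm, in which [1, (7)] is stated, and the $U$-norm, in which its optimality system [1, (9)] is written.

Set $X=U\times U\times V$ and $Y=V\times V$. For $x=\{u_1,u_2,\theta\}\in X$ define

$$
Dx=u_1-u_2,\qquad Cx=\{T_1u_1-\theta,\ T_2u_2+\theta\},\qquad Sx=\{Dx,Cx\}\in U\times Y. \tag{5}
$$

Problem (4) asks for the minimum of $\frac12\|Dx\|_*^2$ subject to $Cx=\{g,0\}$.

### 3.1. Well-posedness of the optimality system

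For the $U$-norm, the Lagrangian is $\frac12\|Dx\|_U^2+(\lambda,Cx-\{g,0\})_Y$, with $\lambda=\{\lambda_1,\lambda_2\}\in Y$. We consider its stationarity conditions with arbitrary data $F\in X^*$ and $r\in Y$: *find $\{x,\lambda\}\in X\times Y$ such that*

$$
(Dx,D\hat x)_U+(\lambda,C\hat x)_Y=F(\hat x)\quad\forall\hat x\in X,\qquad Cx=r. \tag{6}
$$

The optimality system [1, (9)] is the case $F=0$, $r=\{g,0\}$.

**Lemma 1.** *Under (1) and (2), the map $S:X\to U\times Y$ is an isomorphism, and*

$$
\|S^{-1}\|\le\kappa:=2+\frac{(2+c_1)(2+c_2)}{\gamma}. \tag{7}
$$

*Proof.* Clearly $S$ is bounded. The equation $Sx=\{d,r_1,r_2\}$ means

$$
u_1-u_2=d,\qquad T_1u_1-\theta=r_1,\qquad T_2u_2+\theta=r_2.
$$

Replace the middle equation by the sum of the last two, and substitute $u_1=u_2+d$ in it. This gives the equivalent system

$$
u_2=T^{-1}(r_1+r_2-T_1d),\qquad u_1=u_2+d,\qquad\theta=r_2-T_2u_2. \tag{8}
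$$

Hence $S$ is bijective. If $s$ is the norm of $\{d,r_1,r_2\}$, then (8) gives $\|u_2\|_U\le(2+c_1)s/\gamma$ and $\|x\|_X\le2s+(2+c_2)\|u_2\|_U\le\kappa s$. $\square$

**Theorem 1.** *Under (1) and (2), system (6) has a unique solution for every $F\in X^*$ and $r\in Y$, and*

$$
\|\lambda\|_Y\le\kappa\|F\|_{X^*},\qquad\|x\|_X\le\kappa^2\|F\|_{X^*}+\kappa\|r\|_Y. \tag{9}
$$

*Proof.* Let $\{d,\mu\}\in U\times Y$ be the Riesz representative of $F\circ S^{-1}$. Its norm is at most $\kappa\|F\|_{X^*}$. The first equation in (6) reads

$$
(\{Dx,\lambda\},S\hat x)_{U\times Y}=(\{d,\mu\},S\hat x)_{U\times Y}\qquad\forall\hat x\in X.
$$

Since $S$ is onto, this holds exactly when $Dx=d$ and $\lambda=\mu$. Therefore (6) is equivalent to

$$
x=S^{-1}\{d,r\},\qquad\lambda=\mu, \tag{10}
$$

and (9) follows from (7). $\square$

### 3.2. Equivalence with the monolithic problem

**Theorem 2.** *Assume (1) and (2), and let $u$ solve (3). For every norm $\|\cdot\|_*$ on $U$, problem (4) has the unique minimizer*

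$$
x^*=\{u,\ u,\ -T_2u\}.
$$

*The solution of (6) with $F=0$ and $r=\{g,0\}$ is $x=x^*$, $\lambda=0$.*

*Proof.* By Lemma 1, the feasible points are $S^{-1}\{d,g,0\}$ with $d\in U$ arbitrary. The cost of such a point is $\frac12\|d\|_*^2$, which is least precisely at $d=0$. By (8), $S^{-1}\{0,g,0\}=x^*$. The last assertion is (10) with $d=0$ and $\mu=0$. $\square$

The proof of the main result is now complete. The following remarks are not needed for it.

**Remark 1.** The two Brezzi conditions [1, Lemmas 1 and 2] also follow from Lemma 1. If $Cx=0$, then $\|x\|_X\le\kappa\|Dx\|_U$, which is coercivity on the kernel. Given $\lambda\in Y$, the element $x=S^{-1}\{0,\lambda\}$ satisfies $(Cx,\lambda)_Y=\|\lambda\|_Y^2$ and $\|x\|_X\le\kappa\|\lambda\|_Y$, which is the inf-sup condition.

**Remark 2.** Suppose that $(\cdot,\cdot)_U$ in (6) is replaced by another inner product $(\cdot,\cdot)_*$ on $U$, such as that of $H$. For $F=0$ and $r=\{g,0\}$, the pair $\{x^*,0\}$ is still a solution. It is the only one, because testing with $\hat x=S^{-1}\{Dx,\lambda\}$ gives $\|Dx\|_*^2+\|\lambda\|_Y^2=0$. The bound (9) for general $F$ is asserted only for the $U$-inner product.

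**Remark 3.** Any finite sum $T=T_1+\dots+T_m$ of bounded operators with $T$ invertible can be treated in the same way. Use controls $\theta_2,\dots,\theta_m$, mismatches $d_i=u_1-u_i$ for $i\ge2$, and constraint values $r_1=T_1u_1-\sum_{i\ge2}\theta_i$ and $r_i=T_iu_i+\theta_i$ for $i\ge2$. In place of (8) one obtains

$$
u_1=T^{-1}\Big(\sum_{i\ge1}r_i+\sum_{i\ge2}T_id_i\Big),\qquad u_i=u_1-d_i,\qquad\theta_i=r_i-T_iu_i\quad(i\ge2).
$$

With the objective $\frac12\sum_{i\ge2}\|d_i\|_U^2$ and with $\kappa$ replaced by the norm of this inverse, the proofs of both theorems carry over.

## 4. Discretization of the optimization problem

Let $U^h\subset U$ and $V^h\subset V$ be closed subspaces, for example finite element spaces. We call the pair *stable* if the restriction of $B$ to $U^h\times V^h$ satisfies (2) with a constant $\gamma^h>0$. The discrete versions of (3), (4) and (6) are obtained by replacing $U,V$ with $U^h,V^h$ throughout. Their operators are $P^hT_i|_{U^h}$, where $P^h$ is the orthogonal projection of $V$ onto $V^h$. We write $u^h$ for the solution of the discrete version of (3).

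**Theorem 3.** *Assume (1) and (2), and let $\{U^h,V^h\}$ be stable. Then Theorems 1 and 2 and Remark 1 hold for the discrete problems, with $\gamma^h$ in place of $\gamma$ in (7). In particular, their constants are uniform in $h$ if $\inf_h\gamma^h>0$. The solutions of the continuous and discrete optimality systems satisfy*

$$
\sum_{i=1}^2\big(\|u_i-u_i^h\|_U+\|\lambda_i-\lambda_i^h\|_V\big)\le2\Big(1+\frac{c_1+c_2}{\gamma^h}\Big)\inf_{w^h\in U^h}\|u-w^h\|_U, \tag{11}
$$

$$
\|\theta-\theta^h\|_V\le\inf_{\psi^h\in V^h}\|\theta-\psi^h\|_V+c_2\|u-u^h\|_U. \tag{12}
$$

*Proof.* The bounds (1) persist on subspaces, so Section 3 applies to the Hilbert spaces $U^h$ and $V^h$. In particular, $u_i^h=u^h$, $\lambda_i^h=0$ and $\theta^h=-P^hT_2u^h$. The left side of (11) therefore equals $2\|u-u^h\|_U$, and we conclude by Babuška's argument [11]. For $w^h\in U^h$, stability and Galerkin orthogonality give

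$$
\gamma^h\|u^h-w^h\|_U\le\sup_{0\ne v^h\in V^h}\frac{B(u-w^h,v^h)}{\|v^h\|_V}\le(c_1+c_2)\|u-w^h\|_U,
$$

and the triangle inequality yields (11). Estimate (12) follows from the identity $\theta-\theta^h=(I-P^h)\theta-P^hT_2(u-u^h)$. $\square$

This contains [1, Lemma 3 and Theorems 2 and 3].

**Remark 4.** The proof of [1, Lemma 3] asserts that a pair stable for $B$ is stable for each weakly coercive summand. This can fail. Take $U=V=\ell^2$ and

$$
T=I,\qquad T_1e_{2k-1}=e_{2k},\qquad T_1e_{2k}=-e_{2k-1},\qquad T_2=I-T_1.
$$

All three operators are boundedly invertible. The spaces $U^h=V^h=\operatorname{span}\{e_1,\dots,e_{2n-1}\}$ are stable for $B$ with $\gamma^h=1$, yet $B_1(e_{2n-1},\cdot)$ vanishes on $V^h$. Theorem 3 shows that the conclusion of that lemma is nevertheless correct.

## 5. Reduction of the discrete optimality system

Let the stable pair be finite-dimensional, and fix bases. Denote the matrices of $B_i$ by $\mathbf B_i$, the Gram matrix of $V^h$ by $\mathbf V$, and the load vector by $\vec f$. The solver of [1] uses $\mathbf B_1^{-1}$ and $\mathbf B_2^{-1}$, so here, and only here, we must assume that these exist. We then recover [1, Theorem 4].

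**Corollary 1.** *In the setting of Theorem 3, suppose that $\mathbf B_1$ and $\mathbf B_2$ are invertible. The discrete optimality system has zero multipliers, both states equal $u^h$, and the coefficient vectors of the states and the control form the unique solution of*

$$
\mathbf B_1\vec u_1=\vec f+\mathbf V\vec\theta,\qquad
\mathbf B_2\vec u_2=-\mathbf V\vec\theta,\qquad
(\mathbf B_1^{-1}+\mathbf B_2^{-1})\mathbf V\vec\theta=-\mathbf B_1^{-1}\vec f. \tag{13}
$$

*Proof.* The first two equations are the constraints. Given these, the third says that $\vec u_1-\vec u_2=0$. Thus (13) describes the feasible points of zero cost. By Theorem 3 there is exactly one such point, its states equal $u^h$, and together with zero multipliers it solves the optimality system. $\square$

## 6. Application to an Oseen splitting

Let $\Omega$ be a bounded Lipschitz domain in two or three dimensions, let $U=V=\mathbf H_0^1(\Omega)\times L_0^2(\Omega)$, and let $\mathbf b$ be a bounded vector field. In [1, Section 6.2] the Oseen form with viscosity $\nu>0$ is split into

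$$
\begin{aligned}
B_1(\mathbf u,p;\mathbf v,q)&=\sigma(\nabla\mathbf u,\nabla\mathbf v)+(\mathbf b\cdot\nabla\mathbf u,\mathbf v)-2(p,\nabla\cdot\mathbf v)+2(q,\nabla\cdot\mathbf u),\\
B_2(\mathbf u,p;\mathbf v,q)&=(\nu-\sigma)(\nabla\mathbf u,\nabla\mathbf v)+(p,\nabla\cdot\mathbf v)-(q,\nabla\cdot\mathbf u).
\end{aligned}
$$

Both forms are continuous for every real $\sigma$, and their sum does not depend on $\sigma$. Hence, if the Oseen form satisfies (2) and the finite element spaces are stable for it, Theorems 1–3 hold for every $\sigma\in\mathbb R$. This includes $\sigma=\nu$, where $B_2$ is not weakly coercive because it annihilates $\{\mathbf u,0\}$ for each divergence-free $\mathbf u$. Use of the solver (13) still requires invertible summands.

## 7. Conclusions

For a weakly coercive form split into continuous summands, the mismatch and the constraint values are coordinates on the space of states and controls. Formula (8) inverts this change of variables using only the monolithic operator. Well-posedness without a penalty, equivalence with the original equation and the vanishing of the multipliers all follow directly from it, both for the continuous problem and for every conforming discretization that is stable for the full form.
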